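# A Short Proof of the Characterization of the Language Classes Learnable with Correction Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tîrnăucă and Kobayashi proved that an indexable class with computable corrections is learnable with correction queries exactly when its languages have uniformly computable triples of definite finite tell-tales. We give a simpler, self-contained proof. In one direction, the learner tests the triples one after another, without dovetailing or accumulating data. In the other, the triple is the classification of all strings up to a certain length, and this length is all that has to be extracted from the learner.

**Keywords:** correction query, query learning, definite finite tell-tale.

## 1 Introduction

Since E.M. Gold [1] formalized language identification in 1967, a recurring goal has been to describe the learnable classes without mentioning a learner. D. Angluin [2] achieved this for learning in the limit from positive data, by means of finite tell-tales. Y. Mukouchi [3] did so for finite identification, by means of definite finite tell-tales and pairs of them.

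In Angluin's query model [4], the learner obtains its information by questioning an oracle. S. Lange and S. Zilles [5] related this model to Gold's, showing in particular that membership queries have the same power as finite identification from an informant. L. Becerra-Bonache, A.H. Dediu and C. Tîrnăucă [6] proposed the *correction query* (CQ), whose answer tells how the queried string can be completed to a member of the target language.

Tîrnăucă and S. Kobayashi [7, Theorem 3] characterized learnability with CQs, for classes with computable corrections, by triples of definite finite tell-tales. Theirs is the simplest earlier proof known to us. They continued this study in a journal article [8], whose text was not available to us, so our comparison is with [7].

In this paper we prove their theorem, and each of its two halves, under the same hypotheses. Two observations remove the bookkeeping from the original argument. First, finitely many CQs *decide* whether the target is consistent with a finite triple, so each candidate needs to be examined only once. Second, a triple need not be assembled from the individual answers received by a learner: it is enough to truncate the language beyond their total length.

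The underlying tools are classical. Trying hypotheses in order goes back to Gold's identification by enumeration [1]. Taking an initial segment of the data as a tell-tale is a familiar device in finite identification (cf. [3,5]). Simulating a learner and replaying its run on a second language is the use principle of recursion theory, and this step is also in [7].

Section 2 fixes the notation. Section 3 contains the proof, which relies on no earlier result, and compares it with the original. Section 4 gives a consequence for another type of query, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Strings and Indexable Classes

Fix a finite, totally ordered alphabet $\Sigma$. We write $\lambda$ for the empty string, $|w|$ for the length of $w$, and $\Sigma^{\le n}$ for the finite set of strings of length at most $n$. For a language $L\subseteq\Sigma^*$, let $Pref(L)=\{w \mid wv\in L \text{ for some } v\in\Sigma^*\}$. The *lex-length order* $\preceq$ sorts strings by length and breaks ties lexicographically. In particular, $u\preceq v$ implies $|u|\le|v|$.

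An *indexable class* $\mathcal C=(L_i)_{i\ge1}$ is a class of languages, enumerated so that "$w\in L_i$" is decidable from $i$ and $w$. A language may have several indices.

### 2.2 Query Learning

The *correction* $C_L(w)$ is the $\preceq$-least string $v$ with $wv\in L$. If there is no such string, it is a special symbol $\theta\notin\Sigma$. Since $\lambda$ is the least string,

$$w\in L\iff C_L(w)=\lambda,\qquad\quad w\notin Pref(L)\iff C_L(w)=\theta. \tag{1}$$

A *learner* is a deterministic algorithm whose only access to the target $L$ is through CQs: it submits a string $w$ and receives $C_L(w)$. It *learns* $\mathcal C$ if, for every target $L\in\mathcal C$, it halts and outputs an index $h$ with $L_h=L$. The indexable classes that have such a learner form the collection $CorQ$.

As in [7], a class has *property $(A)$* if the map $(i,w)\mapsto C_{L_i}(w)$ is computable, and $CorQ^{(A)}$ consists of the members of $CorQ$ with this property.

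## 3 Characterization of the Class $CorQ^{(A)}$

We first recall the terms in which the theorem is stated. A language $L$ is *consistent* with a triple $\langle T,F,U\rangle$ of sets of strings if

$$T\subseteq L,\qquad F\cap L=\emptyset,\qquad U\cap Pref(L)=\emptyset .$$

A triple of finite sets is a *triple of definite finite tell-tales* of $L_i$ if $L_i$ is consistent with it and no other language of $\mathcal C$ is. Such triples are *uniformly computable* if some algorithm, on any input $i$, lists the three sets of such a triple of $L_i$ and halts.

**Theorem 1 (Tîrnăucă and Kobayashi, [7]).** *An indexable class with property $(A)$ is in $CorQ$ if and only if its languages have uniformly computable triples of definite finite tell-tales.*

We prove the two directions separately. As in [7], the first does not need property $(A)$.

**Proposition 1 (Sufficient condition).** *If the languages of an indexable class $\mathcal C=(L_i)_{i\ge1}$ have uniformly computable triples of definite finite tell-tales, then $\mathcal C\in CorQ$.*

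*Proof.* By (1), a learner can decide whether the target $L$ is consistent with a finite triple by asking one CQ for each string in the triple. Let it test the triples of $L_1,L_2,\dots$ in turn, and output the first index $i$ whose triple passes. It halts, because $L$ is some $L_k$ and is consistent with the triple of $L_k$. Its output is correct, because $L_i$ is the only language of $\mathcal C$ consistent with the triple of $L_i$. □

**Proposition 2 (Necessary condition).** *If $\mathcal C=(L_i)_{i\ge1}$ is in $CorQ^{(A)}$, then its languages have uniformly computable triples of definite finite tell-tales.*

*Proof.* Let $M$ learn $\mathcal C$. Given $i$, use $(A)$ to run $M$ on the target $L_i$ until it halts, say with output $h$. Let $n$ be the total length of the strings asked and received, put $W=\Sigma^{\le n}$, and output

$$\langle\, W\cap L_i,\ \ W\setminus L_i,\ \ W\setminus Pref(L_i)\,\rangle. \tag{2}$$

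These finite sets are computable by $(A)$ and (1), and $L_i$ is consistent with them by definition.

Suppose that $L_j$ is also consistent with (2), so that $L_j\cap W=L_i\cap W$. Consider a query $w$ of the run.

- If its answer was $\theta$, then $w\in W\setminus Pref(L_i)$. Consistency gives $w\notin Pref(L_j)$, so $C_{L_j}(w)=\theta$.
- If its answer was a string $v$, then all strings $wu$ with $u\preceq v$ lie in $W$, where the two languages agree. So $C_{L_j}(w)=v$.

Thus $M$ performs the same run on $L_j$ as on $L_i$. Since it learns both, $L_j=L_h=L_i$. □

This completes the proof of Theorem 1.

*Comparison with the original proof.* The learner in [7, Algorithm 1] queries all strings in order, sorts the answers into three growing sets, and checks whether these sets contain a candidate triple. That check may fail at one stage and succeed later, so the candidates have to be dovetailed. The analysis then needs an invariant for the growing sets, a bound on the stage of success, and an argument for each set that it is large enough by that stage. In Proposition 1 a failed test is final, and all of these steps disappear.

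For the converse, [7, Algorithm 2] builds three sets from the query–answer pairs, each by its own rule, and three inclusions are then verified to show that $L_i$ is consistent with the result. The triple (2) depends on the run only through $n$, and those inclusions hold by definition. Only the simulation and its replay remain.

## 4 Relations to Other Learning Models

The proof gives slightly more than the theorem states. Call the triple (2), with $W=\Sigma^{\le n}$, the *truncation of $L_i$ at $n$*. By a *prefix query* (cf. Fernando, Rubin and Gopinath [9]) we mean a query that reveals only which of the sets $L$, $Pref(L)\setminus L$ and $\Sigma^*\setminus Pref(L)$ contains the given string.

**Corollary 1.** *For an indexable class $\mathcal C=(L_i)_{i\ge1}$ with property $(A)$, the following are equivalent:*

*(a) $\mathcal C\in CorQ$;*

*(b) there is a computable function $g$ such that, for every $i$, the truncation of $L_i$ at $g(i)$ is a triple of definite finite tell-tales of $L_i$;*

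*(c) $\mathcal C$ is learnable with prefix queries.*

*Proof.* Assuming (a), let $g(i)$ be the number $n$ computed in Proposition 2. This gives (b). Assuming (b), the truncations are uniformly computable by $(A)$ and (1), so the learner of Proposition 1 learns $\mathcal C$. It uses each answer only to decide membership in $L$ or in $Pref(L)$, which gives (c). Finally, by (1), one CQ answers a prefix query, so (c) implies (a). □

## 5 Concluding Remarks

The characterization follows from two facts: consistency with a finite triple is decided by finitely many corrections, and finitely many corrections are determined by a long enough truncation. Property $(A)$ serves only to make the second step effective. As a result, a tell-tale of $L_i$ can always be specified by a single computable number.

Like [7], we have disregarded running time. Over an alphabet with at least two letters, a truncation is exponentially large in $n$. For questions about the size of tell-tales, the triples of [7], which can be much smaller, may be the better starting point.
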